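\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cocl}{cocl}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On a direct proof of convergence for the implicit programming
approach with semismooth derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

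\begin{document}
\maketitle

\begin{abstract}
This note concerns the result on which Gfrerer, Ko\v{c}vara and Outrata base
their implicit programming approach to equilibrium-constrained and bilevel
programs: one adjoint equation provides a semismooth derivative of the reduced
objective, and a bundle trust method supplied with it has a stationary
accumulation point. We prove both assertions from the definitions. The first
follows by testing the semismooth$^*$ inequality with the linearization error
itself. The second follows from one estimate that holds for all cutting planes
near a nonstationary point. The argument shows, moreover, that every
accumulation point is stationary, and it admits any closed convex set of
controls.
\end{abstract}

\section{Introduction}

Clarke subgradients of a composite function are often out of reach, because the
chain rules give only upper estimates for them. A typical case is the problem
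\begin{equation}\label{EqMPEC}
\begin{array}{ll}
\mbox{minimize}&\varphi(x,y)\\
\mbox{subject to}&0\in f(x,y)+Q(x,y),\\
&x\in U_{ad},
\end{array}
\end{equation}
with a smooth mapping $f$ and a multifunction $Q$. The \emph{implicit
programming} (ImP) approach substitutes a solution $y=\sigma(x)$ of the
generalized equation and minimizes $\vartheta(x)=\varphi(x,\sigma(x))$ over
$U_{ad}$. Gfrerer, Ko\v{c}vara and Outrata \cite{GKO} justify this procedure by
a result with two parts.
\begin{enumerate}
\item If $Q$ is SCD-semismooth$^*$ and the adjoint equations are nonsingular,
then their solutions define a semismooth derivative $\Theta$ of $\vartheta$
\cite[Theorem 2.13, Corollary 2.14]{GKO}.
\item If the bundle trust (BT) algorithm of Schramm and Zowe \cite{SZ,Zowe} is
run with elements of $\Theta$ and its iterates are bounded, then some
accumulation point is stationary with respect to $\Theta$
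\cite[Theorem 3.1]{GKO}.
\end{enumerate}
Our aim is a short and self-contained proof of both parts.

The closest earlier work is \cite{GO26}, from which \cite{GKO} takes the two
theorems. There the first part is a corollary of a theory of semismooth$^*$
solution mappings, expressed through regular subspaces and a regularity
modulus. A transformation rule from \cite{GO23} then carries it over to $f+Q$.
The second part goes back to Dempe and Bard \cite{DB}, who observed that the
convergence theory of BT extends to Norkin's pseudogradients \cite{No80}. The
link with that setting is the fact that the closed and convexified mapping
$\cocl\Theta$ is again a semismooth derivative.

None of these results is used below. For the first part we work with $Q$ itself
and insert one suitably chosen vector into the semismooth$^*$ inequality. For
the second part we need neither the semismoothness with respect to
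$\cocl\Theta$ nor the Lipschitz continuity of $\vartheta$. We take no limits of
aggregated subgradients, and we do not distinguish between finitely and
infinitely many serious steps. The only outside tools are compactness and the
optimality condition for minimizing a finite convex function over a closed
convex set.

Several ideas are borrowed. The estimate in Section~\ref{SecImpl} is a
parametric relative of the one behind the SCD semismooth$^*$ Newton method
\cite[Section 5]{GO22}; for equations, compare \cite{Gow}. Locality measures,
aggregation and line searches ending in null steps come from Mifflin \cite{Mif}
and Kiwiel \cite{Kiw}; see also \cite{KL} for bisection under semismoothness.
The monotonicity of the subproblem values is classical \cite{Kiw,CL}, and so is
the trapping of iterates by a bound on their path length \cite{Kiw,AMA}.
Bounding all cutting planes at once is in the spirit of Noll's upper envelope
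model \cite{Noll}. For other bundle methods with Clarke subgradients, the
stationarity of all accumulation points is known \cite{Kiw,Noll}. Our
contribution is the short route through these ideas, with
inequality~\eqref{EqAffine} as its main device.

The BT-algorithm is not written out in \cite{GKO}. Section~\ref{SubsecBT}
therefore states the rules that we mean by this name, and
Remark~\ref{RemScope} delimits the variants covered. Before that,
Section~\ref{SecPrel} recalls the definitions and Section~\ref{SecImpl} proves
the first part. The second part occupies Section~\ref{SecImP}.

As for notation, norms are Euclidean, $\B_\delta(x)$ is an open ball, and
$N_U(x)$ is the normal cone to a convex set $U$. For matrices with $m$ columns
we write $\rge(Z,X,Y)=\{(Zp,Xp,Yp)\mid p\in\R^m\}$. Derivatives of real-valued
functions are row vectors.

\section{Preliminaries}\label{SecPrel}

\subsection{Adjoint SC derivatives}

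Let $\Z$ be the set of $m$-dimensional subspaces of
$\R^m\times\R^n\times\R^m$. Identifying each subspace with its orthogonal
projector makes $\Z$ a compact metric space. Let $Q:\R^n\times\R^m\tto\R^m$. To
each point of $\gph Q$ at which the tangent (contingent) cone to $\gph Q$ is a
subspace $L$ of dimension $n+m$, assign
\[L^*=\{(z^*,x^*,y^*)\mid (x^*,y^*,-z^*)\in L^\perp\}\in\Z.\]
The closure of the graph of this assignment is the graph of the \emph{adjoint
SC (subspace containing) derivative} $\Sp^*Q$; cf.\ \cite{GO22,GO23}. From this
construction we use only that $\gph\Sp^*Q$ is closed.

\begin{definition}[{cf.\ \cite[Definition 2.4]{GKO}}]
$Q$ is \emph{SCD-semismooth$^*$} at $\bar w=(\bar x,\bar y,\bar z)\in\gph Q$ if
$\Sp^*Q(w)\neq\emptyset$ for all $w\in\gph Q$ near $\bar w$ and, as
$w=(x,y,z)\to\bar w$ in $\gph Q$,
\begin{equation}\label{EqSSstar}
|\skalp{x^*,x-\bar x}+\skalp{y^*,y-\bar y}-\skalp{z^*,z-\bar z}|
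\le o(\norm{w-\bar w})\,\norm{(z^*,x^*,y^*)}
\end{equation}
uniformly over $(z^*,x^*,y^*)\in L^*\in\Sp^*Q(w)$.
\end{definition}

\subsection{On semismooth derivatives and their closures}

\begin{definition}[{cf.\ \cite[Definition 2.8]{GKO}}]
A mapping $F$ from an open subset of $\R^n$ to $\R^m$ is \emph{semismooth with
respect to} $\Psi:\R^n\tto\R^{m\times n}$ at $\bar x$ if the values of $\Psi$
are nonempty and uniformly bounded near $\bar x$ and
\[\sup_{A\in\Psi(x)}\norm{F(x)-F(\bar x)-A(x-\bar x)}=o(\norm{x-\bar x}).\]
It is semismooth on a set if this holds at each point of the set.
\end{definition}

Semismoothness on an open set $\Omega$ clearly implies that $F$ is continuous
on $\Omega$ and that $\Psi$ is bounded on compact subsets of $\Omega$. The
mapping $\cl\Psi$ has the graph $\cl(\gph\Psi)$, and $(\cocl\Psi)(x)$ is the
convex hull of $(\cl\Psi)(x)$. For $x\in\Omega$ both sets are nonempty and
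compact.

\section{On semismoothness of implicitly defined mappings}\label{SecImpl}

Let $f:\R^n\times\R^m\to\R^m$ be continuously differentiable, let
$\Omega\subset\R^n$ be open, and assume the following.
\begin{itemize}
\item[(H1)] $\sigma:\Omega\to\R^m$ is continuous and
$w(x):=(x,\sigma(x),-f(x,\sigma(x)))\in\gph Q$ for all $x\in\Omega$.
\item[(H2)] $Q$ is SCD-semismooth$^*$ at $w(x)$ for all $x\in\Omega$.
\item[(H3)] For all $x\in\Omega$ and $\rge(Z^*,X^*,Y^*)\in\Sp^*Q(w(x))$, the
matrix $H:=\nabla_yf(x,\sigma(x))^TZ^*+Y^*$ is nonsingular.
\end{itemize}
For $x\in\Omega$ let $\Psi(x)$ consist of the corresponding matrices
\begin{equation}\label{EqA}
A=-H^{-T}\big({Z^*}^T\nabla_xf(x,\sigma(x))+{X^*}^T\big).
\end{equation}
Outside $\Omega$, the values of $\Psi$ and of the mapping $\Theta$ below are
empty.

\begin{theorem}[{cf.\ \cite[Theorem 2.13, Corollary 2.14]{GKO}}]\label{ThImpl}
Under {\rm(H1)--(H3)}, $\sigma$ is semismooth on $\Omega$ with respect to
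$\Psi$. If a real-valued function $\varphi$, defined on an open set containing
$\gph\sigma$, is semismooth on $\gph\sigma$ with respect to $\Phi$, then
$\vartheta(x)=\varphi(x,\sigma(x))$ is semismooth on $\Omega$ with respect to
\begin{equation}\label{EqTheta}
\Theta(x)=\{g_x^T+g_y^TA\mid (g_x^T,g_y^T)\in\Phi(x,\sigma(x)),\ A\in\Psi(x)\}.
\end{equation}
\end{theorem}

\begin{proof}
For $\zeta=(z^*,x^*,y^*)\in L^*\in\Sp^*Q(w(x))$ put
\[(a,b):=(x^*,y^*)+\nabla f(x,\sigma(x))^Tz^*\in\R^n\times\R^m.\]
Writing $\zeta=(Z^*p,X^*p,Y^*p)$ gives $b=Hp$ and $a=-A^Tb$, with $A$ from
\eqref{EqA}. By (H3), $\zeta\mapsto b$ is a linear bijection of $L^*$ onto
$\R^m$.

Fix $\bar x\in\Omega$. There is a constant $\kappa$ such that
\begin{equation}\label{EqKappa}
\norm{\zeta}\le\kappa\norm{b}\quad\mbox{for all $x$ near $\bar x$ and all }
\zeta\in L^*\in\Sp^*Q(w(x)).
\end{equation}
Otherwise there are $x_k\to\bar x$ and unit vectors
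$\zeta_k\in L_k^*\in\Sp^*Q(w(x_k))$ with $b_k\to0$. A convergent subsequence of
$(\zeta_k,L_k^*)$ then yields a unit vector
$\zeta\in L^*\in\Sp^*Q(w(\bar x))$ with $b=0$, contrary to injectivity. Since
$\norm{A^Tb}=\norm a=O(\norm\zeta)$, it follows from \eqref{EqKappa} that
$\Psi$ is bounded near $\bar x$. Its values on $\Omega$ are nonempty by (H2).

Let $x\to\bar x$, so that
$\Delta=(\Delta_x,\Delta_y):=(x-\bar x,\sigma(x)-\sigma(\bar x))\to0$. As $f$
is continuously differentiable,
\[w(x)-w(\bar x)=\big(\Delta,\,-\nabla f(x,\sigma(x))\Delta
+o(\norm\Delta)\big).\]
Hence \eqref{EqSSstar} and \eqref{EqKappa} give
\[|\skalp{b,\Delta_y-A\Delta_x}|=|\skalp{(a,b),\Delta}|
\le o(\norm\Delta)\norm b\]
uniformly over $A\in\Psi(x)$ and $b\in\R^m$. The choice $b=\Delta_y-A\Delta_x$
shows that
\begin{equation}\label{EqRes}
\sup_{A\in\Psi(x)}\norm{\Delta_y-A\Delta_x}=o(\norm\Delta).
\end{equation}
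In particular $\norm\Delta\le O(\norm{\Delta_x})+o(\norm\Delta)$. Thus
$\norm\Delta=O(\norm{\Delta_x})$, and \eqref{EqRes} is the first assertion.

Finally, the values of $\Theta$ are nonempty and uniformly bounded near
$\bar x$, and uniformly over the choices in \eqref{EqTheta} we have
\[\vartheta(x)-\vartheta(\bar x)=g_x^T\Delta_x+g_y^T\Delta_y+o(\norm\Delta)
=(g_x^T+g_y^TA)\Delta_x+o(\norm{\Delta_x}).\qedhere\]
\end{proof}

\begin{remark}
Theorem~\ref{ThImpl} is \cite[Corollary 2.14]{GKO}, without the requirement
that $\gph Q$ be closed. The statement \cite[Theorem 2.13]{GKO} on a general
inclusion $0\in F(x,y)$ is the case $f=0$, $Q=F$. Indeed, its regularity
hypothesis says that $\norm{(z^*,x^*)}$ is bounded over all
$(z^*,x^*,y^*)\in L^*\in\Sp^*F(w(x))$ with $\norm{y^*}\le1$. By scaling,
$y^*=0$ then forces $(z^*,x^*)=0$. So $H=Y^*$ is nonsingular, and in the basis
with $Y^*=I_m$ formula \eqref{EqA} reads $A=-{X^*}^T$, as asserted there.
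\end{remark}

\section{On the convergence of the ImP approach}\label{SecImP}

Throughout this section $U:=U_{ad}$ is nonempty, closed and convex, and
$\vartheta$ is any function which is semismooth with respect to some $\Theta$
on an open set $\Omega\supset U$. An \emph{oracle} called at $u\in U$ returns
$\vartheta(u)$ and a vector $\xi$ with $\xi^T\in\Theta(u)$. We call
$\hat x\in U$ \emph{stationary} if
\begin{equation}\label{EqStat}
0\in(\cocl\Theta)(\hat x)^T+N_U(\hat x).
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{GKO}}]\label{ThBT}
Each iteration of the BT-algorithm of Section~\ref{SubsecBT} is finite. If the
algorithm stops, it does so at a stationary point. If it generates an infinite
bounded sequence, then every accumulation point of this sequence is stationary.
\end{theorem}

Together with Theorem~\ref{ThImpl}, this gives the result for
problem~\eqref{EqMPEC}.

\begin{corollary}\label{CorImP}
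Let $\sigma$ and $\varphi$ be as in Theorem~\ref{ThImpl}, with
$\Omega\supset U$. Given $x\in U$, let the oracle pick
$(g_x^T,g_y^T)\in\Phi(x,\sigma(x))$ and $\rge(Z^*,X^*,Y^*)\in\Sp^*Q(w(x))$,
solve $Hp=-g_y$, and return $\varphi(x,\sigma(x))$ and
\[\xi=g_x+(\nabla_xf(x,\sigma(x))^TZ^*+X^*)p.\]
Then the conclusions of Theorem~\ref{ThBT} hold with $\Theta$ from
\eqref{EqTheta}.
\end{corollary}

\begin{proof}
By \eqref{EqA}, $\xi=g_x+A^Tg_y$, so $\xi^T\in\Theta(x)$.
\end{proof}

Assumptions (A1)--(A5) of \cite{GKO} imply those of the corollary. Since
$\sigma(x)$ need not be the only solution of the generalized equation, the
corollary also applies to the bilevel programs of \cite[Section 4]{GKO}.

\subsection{The BT-algorithm}\label{SubsecBT}

Fix $c,T>0$, $0<m_1<m_2<1$ and $0<m_3<1$. A \emph{cut} at $x\in U$ is a triple
$\gamma=(\xi,\alpha,r)$ of a slope, a linearization error and a distance. It
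stands for the affine function
\[\ell_\gamma(h)=\skalp{\xi,h}-\max\{\alpha,cr^2\}.\]
Cuts arise in three ways.
\begin{itemize}
\item An oracle call at $u$ gives the cut
$(\xi,\ \vartheta(x)-\vartheta(u)-\skalp{\xi,x-u},\ \norm{x-u})$.
\item A convex combination of cuts at $x$ is a cut at $x$.
\item A cut is \emph{moved} from $x$ to $x^+$ by adding
$\vartheta(x^+)-\vartheta(x)-\skalp{\xi,x^+-x}$ to $\alpha$ and $\norm{x^+-x}$
to $r$. If it stems from a single call at $u$, the exact distance
$r=\norm{x^+-u}$ may be used instead.
\end{itemize}
By the triangle inequality, for each cut at $x$ there are convex weights
$\mu_i$ and oracle answers $\xi_i$ at points $u_i$ such that
\begin{equation}\label{EqCut}
\xi=\sum_i\mu_i\xi_i,\qquad r\ge\sum_i\mu_i\norm{u_i-x}.
\end{equation}

A \emph{bundle} at $x$ is a finite set of cuts at $x$ which contains the cut
$(\xi_x,0,0)$ of a call at $x$ itself. Its \emph{model}
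$M=\max_\gamma\ell_\gamma$ satisfies $M(0)=0$. For $t>0$ put
\begin{equation}\label{EqQP}
\begin{gathered}
d=\argmin_{h\in U-x}\Big\{M(h)+\frac{\norm h^2}{2t}\Big\},\\
v=M(d),\qquad z=-d/t,\qquad e=-v-t\norm z^2,\qquad \eta=\norm z+e.
\end{gathered}
\end{equation}
The optimality condition provides convex weights $\lambda_\gamma$, carried by
the cuts active at $d$, such that
$z-\sum_\gamma\lambda_\gamma\xi_\gamma\in N_U(x+d)$. Therefore
\begin{equation}\label{EqAgg}
M(h)\ge\sum_\gamma\lambda_\gamma\ell_\gamma(h)\ge v+\skalp{z,h-d}
=\skalp{z,h}-e\qquad\mbox{for all }h\in U-x.
\end{equation}
Taking $h=0$ gives $e\ge0$, so $v<0$ unless $\eta=0$. Also
$\norm d^2/t\le-v\le-\skalp{\xi_x,d}$, whence
\begin{equation}\label{EqD}
\norm d\le t\norm{\xi_x}.
\end{equation}
The \emph{aggregate cut} is $\sum_\gamma\lambda_\gamma\gamma$. Its affine
function majorizes $\sum_\gamma\lambda_\gamma\ell_\gamma$, because
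$\max\{\alpha,cr^2\}$ is convex in $(\alpha,r)$.

The algorithm starts from a bundle at $x_1\in U$ and numbers $t_0\in(0,T]$,
$e_0,\eta_0>0$. In iteration $k$, a trial point $u$ with the cut
$\gamma=(\xi,\alpha,r)$ at $x_k$ passes the \emph{null step test} if
\begin{equation}\label{EqNull}
\ell_\gamma(d)\ge m_2v\quad\mbox{and}\quad
\big(\alpha\le m_3e_{k-1}\ \mbox{ or }\
|\vartheta(u)-\vartheta(x_k)|\le\eta_{k-1}\big).
\end{equation}

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
Iteration $k$ (as soon as a step is made, go to 7):
\begin{enumerate}
\item[1)] Set $t=t_{k-1}$. After a full serious step, any $t\in[t_{k-1},T]$ is
allowed.
\item[2)] Solve \eqref{EqQP} at $x_k$. If $\eta=0$, stop. Otherwise call the
oracle at $u=x_k+d$.
\item[3)] If $\vartheta(u)-\vartheta(x_k)<m_1v$, make the \emph{full serious
step} $x_{k+1}=u$.
\item[4)] If \eqref{EqNull} holds, make the \emph{null step} $x_{k+1}=x_k$.
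\item[5)] If $|\vartheta(u)-\vartheta(x_k)|>\eta_{k-1}$, halve $t$ and return
to 2.
\item[6)] Line search. Starting from $[s_-,s_+]=[0,1]$, repeat the following.
Call the oracle at $u=x_k+sd$, where $s=(s_-+s_+)/2$.
\begin{itemize}
\item If $\vartheta(u)-\vartheta(x_k)<m_1sv$, make the \emph{short serious
step} $x_{k+1}=u$ when $\skalp{\xi,d}\ge m_2v$, and set $s_-=s$ otherwise.
\item If $\vartheta(u)-\vartheta(x_k)\ge m_1sv$, make a null step when
\eqref{EqNull} holds, and set $s_+=s$ otherwise.
\end{itemize}
\item[7)] Form a bundle at $x_{k+1}$ from the cut of the last call and from
moved cuts. The latter are old cuts or convex combinations of them, and they
include either the aggregate cut or all cuts with $\lambda_\gamma>0$.
\end{enumerate}
\end{minipage}}

\medskip
We attach the index $k$ to the model and to the final values of
$t,d,v,z,e,\eta$ in iteration $k$. The three kinds of steps can then be
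summarized as follows: $x_{k+1}=x_k+s_kd_k$ with $s_k\in[0,1]$, and
\begin{gather}
\label{EqDescent}
\omega_k:=\vartheta(x_k)-\vartheta(x_{k+1})\ge m_1s_k|v_k|,\\
\label{EqProgress}
s_k<1\quad\Longrightarrow\quad M_{k+1}(d_k)\ge m_2v_k\ \mbox{ and }\
t_{k+1}\le t_k.
\end{gather}

\subsection{Two lemmas}

The semismoothness estimate for $\vartheta$ is needed only in the first lemma.

\begin{lemma}\label{LemFinite}
Each iteration is finite.
\end{lemma}

\begin{proof}
By \eqref{EqD}, the continuity of $\vartheta$ and $\eta_{k-1}>0$, the value $t$
is halved only finitely often. Suppose that the line search does not end, and
put
\[\chi(s)=\vartheta(x_k+sd)-\vartheta(x_k)-m_1sv.\]
At all times $\chi(s_+)\ge0$, and either $\chi(s_-)<0$ or $s_-=0$. So the
intervals shrink to a point $\bar s$ with $\chi(\bar s)=0$, and every tested
$s$ satisfies $\chi(s)(s-\bar s)\ge0$. The tested values are distinct and tend
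to $\bar s$. Along them, semismoothness at $x_k+\bar sd$ yields
\[\skalp{\xi,d}=m_1v+\frac{\chi(s)}{s-\bar s}+o(1)\ge m_1v+o(1).\]
As $m_1v>m_2v$, any sufficiently late $s$ with $\chi(s)<0$ would give a short
serious step. Hence $s_-$ is eventually constant and equal to $\bar s$, and
$\chi(\bar s)=0$ forces $\bar s=0$. But then $u\to x_k$, so $\alpha$, $r$ and
$\vartheta(u)-\vartheta(x_k)$ tend to zero. Thus \eqref{EqNull} eventually
holds and a null step is made, a contradiction.
\end{proof}

\begin{lemma}\label{LemEta}
Let $C\subset U$ be compact and let $\hat x\in U$ be nonstationary. Then there
is $\delta>0$ such that $\eta\ge\delta$ in \eqref{EqQP} for every $t>0$, every
$x\in U\cap\B_\delta(\hat x)$ and every bundle at $x$ built from oracle calls
in $C$.
\end{lemma}

\begin{proof}
Put $G=(\cocl\Theta)(\hat x)^T$. The convex function
$x\mapsto\max_{\xi\in G}\skalp{\xi,x-\hat x}$ has the subdifferential $G$ at
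$\hat x$. Since \eqref{EqStat} fails, $\hat x$ does not minimize it over $U$.
So there is $x'\in U$ with $\skalp{\xi,x'-\hat x}<0$ for all $\xi\in G$. For
some $\rho>0$ we then have
\[\skalp{\xi,x'-x}\le-\rho\quad\mbox{whenever }x,u\in\B_{2\rho}(\hat x),\
\xi^T\in\Theta(u),\]
for otherwise $\rho\downarrow0$ would produce an element $\xi\in G$ with
$\skalp{\xi,x'-\hat x}\ge0$. Hence, for a sufficiently large $\Lambda>0$,
\begin{equation}\label{EqAffine}
\skalp{\xi,x'-x}\le-\rho+\Lambda\norm{u-x}\quad\mbox{whenever }
x\in\B_\rho(\hat x),\ u\in C,\ \xi^T\in\Theta(u).
\end{equation}
Indeed, the preceding inequality covers $\norm{u-x}<\rho$, and the boundedness
of $\Theta$ on $C$ covers $\norm{u-x}\ge\rho$.

Let $x\in U\cap\B_\rho(\hat x)$. Averaging \eqref{EqAffine} by means of
\eqref{EqCut} gives $\skalp{\xi,x'-x}\le-\rho+\Lambda r$ for every cut of the
bundle. With $\tau=\min\{1,2c\rho/\Lambda^2\}$ and $h=\tau(x'-x)\in U-x$, we
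obtain from \eqref{EqAgg} that
\[\skalp{z,h}-e\le M(h)\le\max_{r\ge0}\{-\tau\rho+\tau\Lambda r-cr^2\}
=-\tau\rho+\frac{\tau^2\Lambda^2}{4c}\le-\frac{\tau\rho}2.\]
Thus $\tau\rho/2\le\eta\max\{1,\norm{x'-\hat x}+\rho\}$, and the assertion
follows.
\end{proof}

\subsection{Proof of Theorem \ref{ThBT}}

The first assertion is Lemma~\ref{LemFinite}. The second follows from
Lemma~\ref{LemEta}, because the algorithm stops only when $\eta=0$.

Now let $(x_k)$ be infinite and bounded. By \eqref{EqD} and $t\le T$, all
iterates and trial points lie in a compact set $C\subset U$. Let $K$ bound
$\Theta$ on $C$. Then all cuts have slopes of norm at most $K$, and
$\norm d\le Kt$, $\norm z\le K$ in every subproblem. The numbers $\omega_k\ge0$
are summable, since $\vartheta$ is bounded on $C$. Suppose that some
accumulation point $\hat x$ is nonstationary, and take $\delta$ from
Lemma~\ref{LemEta}.

\medskip\noindent
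\emph{Step 1: the iterates are trapped near $\hat x$.}
With $D=\max\{1,KT\}$ we have
$|v_k|=\norm{z_k}\norm{d_k}+e_k\ge\eta_k\norm{d_k}/D$. For
$x_k\in\B_\delta(\hat x)$, inequality \eqref{EqDescent} therefore gives
\begin{equation}\label{EqLength}
\norm{x_{k+1}-x_k}\le\frac{D}{m_1\delta}\,\omega_k.
\end{equation}
Choose $k_0$ with
$\norm{x_{k_0}-\hat x}+\frac D{m_1\delta}\sum_{k\ge k_0}\omega_k<\delta$. By
induction, $x_k\in\B_\delta(\hat x)$ for all $k\ge k_0$. So \eqref{EqLength}
and $\eta_k\ge\delta$ hold for all these $k$.

\medskip\noindent
\emph{Step 2: full serious steps cease.}
Since $\vartheta$ is uniformly continuous on $C$ and $\norm d\le Kt$, there is
$\underline t>0$ such that $|\vartheta(x_k+d)-\vartheta(x_k)|\le\delta$ for all
trial values $t\le\underline t$. For $k>k_0$ such values are never halved, so
$t_k\ge\min\{t_{k_0},\underline t/2\}$. Together with
$\norm{z_k}+e_k\ge\delta$, this yields $\nu>0$ with
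\[-v_k=t_k\norm{z_k}^2+e_k\ge\nu\qquad\mbox{for all }k\ge k_0.\]
Now \eqref{EqDescent} forces $s_k\to0$. Hence \eqref{EqProgress} applies to all
large $k$.

\medskip\noindent
\emph{Step 3: the model cannot improve forever.}
By \eqref{EqLength} the path $(x_k)$ has finite length, so the entries $r$ of
all cuts are uniformly bounded. Consequently, moving a cut from $x_k$ to
$x_{k+1}$ lowers its affine function by at most $O(\omega_k)$. The update rule
and \eqref{EqAgg}, applied to $h=d_{k+1}+x_{k+1}-x_k\in U-x_k$, give
\[v_{k+1}\ge\sum_\gamma\lambda_\gamma\ell_\gamma(d_{k+1})-O(\omega_k)
\ge v_k+\skalp{z_k,d_{k+1}-d_k}-O(\omega_k),\]
where the sum refers to the bundle at $x_k$. Let
$q_k=v_k+\norm{d_k}^2/(2t_k)\le0$ be the optimal value in \eqref{EqQP}. Using
$z_k=-d_k/t_k$ and $t_{k+1}\le t_k\le T$ and completing the square, we get
\[q_{k+1}\ge q_k+\frac{\norm{d_{k+1}-d_k}^2}{2T}-O(\omega_k)\]
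for large $k$. Summation shows that $d_{k+1}-d_k\to0$. As $M_{k+1}$ is
Lipschitz with constant $K$, \eqref{EqProgress} now yields
\[v_{k+1}\ge M_{k+1}(d_k)-K\norm{d_{k+1}-d_k}\ge m_2v_k-o(1)
\ge v_k+(1-m_2)\nu-o(1).\]
Thus $v_k\to+\infty$, which contradicts $v_k\le0$. \qed

\begin{remark}\label{RemScope}
The boxed rules are our formulation of the nonconvex BT method of
\cite{SZ,Zowe} with stopping tolerance zero. We have not collated them line by
line with those texts, and we claim nothing about heuristics in the BT codes.
The proof is, however, insensitive to most details. Steps 1--3 apply to every
infinite bounded run with trial points on the segments $[x_k,x_k+d]$ which
satisfies \eqref{EqDescent}, \eqref{EqProgress} and the update rule, and in
which $t\in(0,T]$ is reduced only when the test in 5) holds, and then at most
by a fixed factor.

If no cut is ever discarded, the requirement $t_{k+1}\le t_k$ in
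\eqref{EqProgress} can be dropped too. Steps 1 and 2 do not use it. In Step 3
we then have $M_l\ge M_{k+1}-O(\sum_{j>k}\omega_j)$ for all $l>k$, so that
$v_l\ge m_2v_k-K\norm{d_l-d_k}-o(1)$ as $k\to\infty$. Letting $k<l$ run through
a subsequence on which the bounded sequence $(d_k,v_k)$ converges to some
$(\bar d,\bar v)$, we obtain $\bar v\ge m_2\bar v$. This is impossible, because
$\bar v\le-\nu$.
\end{remark}

\section{Conclusion}

The convergence of the ImP approach rests on three elementary facts.
\begin{enumerate}
\item[(i)] Nonsingularity of the adjoint equation allows the linearization
error of $\sigma$ to serve as a test vector in the semismooth$^*$ inequality.
This makes the reduced objective semismooth.
\item[(ii)] Semismoothness of the reduced objective makes the line search
finite. Everything after that uses only the continuity of $\vartheta$ and the
local boundedness of $\Theta$.
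\item[(iii)] Near a nonstationary point, all cuts are uniformly negative at one
common feasible point. This excludes nonstationary accumulation points
altogether, whereas \cite[Theorem 3.1]{GKO} asserts the existence of one
stationary accumulation point, for polyhedral $U_{ad}$.
\end{enumerate}

\end{document}
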